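# Shorter Proofs for a Rank-One Tensor Updating Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Feng and Suykens gave two guarantees for their conditional gradient method for least squares tensor completion: an approximation ratio for its fourth-order subroutine, and a decrease of the objective whenever the search direction is a descent direction. This letter proves both from first principles, with the original hypotheses and constants. The ratio follows from one exchange inequality applied twice, and the decrease from the sign of one inner product. The exchange argument also gives a ratio for the recursive subroutine on tensors of order $2^d$.**

***Index Terms*—Approximation ratio, conditional gradient method, rank-one tensor, tensor completion, tensor spectral norm.**

## I. Introduction

Tensor completion asks for a low rank tensor that fits a set of observed entries. Yang, Feng and Suykens [1] approach it by running the conditional gradient (CG) method [2] over a ball of the tensor nuclear norm. Each iteration calls for a best rank-one approximation, which is NP-hard to find in general [3], so they substitute a subroutine based on matrix singular vectors. Their analysis has two numbered results. Proposition 1 bounds the loss of the subroutine at order four. Theorem 1, attributed to general CG theory, bounds the progress of a descent step. The proof of the proposition was adapted to a subroutine for even orders in [4], and the standard proof of the theorem is that of [5, Lemma 1.5]. These are the simplest earlier proofs that we know.

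This letter gives shorter proofs of both results. For the proposition, we replace the two factors of a relaxed solution by rank-one matrices, one at a time, and observe that the same inequality governs both replacements. For the theorem, we compare the new residual with the old one and never expand the objective. The earlier proofs are already short, so the savings are modest. For the theorem in particular, our proof is a shorter arrangement of the standard calculation and not a new principle.

The ingredients are known. Relaxing a multilinear problem and then rounding is the approach of He, Li and Zhang [6]. Wang *et al.* [7, Lemma 4.2] compare the norms of unfoldings one pair of modes at a time, with the same factor as ours, although their lemma concerns optimal values and not a computed point. Cutting a tensor into fibers is a standard way to compare its norms [8, Sec. 2.1]. The sign condition in our proof of the theorem is the obtuse angle property of projections [9].

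Section II fixes notation, and Section III contains the proofs. Section IV compares them with the earlier ones and gives a worst-case example. Section V concludes.

## II. Preliminaries on Tensors

All tensors are real. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $\|\cdot\|_F$ for its norm and $\otimes$ for the outer product. *Unit* always refers to $\|\cdot\|_F$. For an index set $\Omega$, the tensor $\mathcal X_\Omega$ agrees with $\mathcal X$ on $\Omega$ and is zero elsewhere.

*Atoms and norms.* An *atom* is an outer product of unit vectors, one for each mode. The spectral norm $\|\mathcal A\|_2$ is the maximum of $\langle\mathcal A,\cdot\rangle$ over atoms. The nuclear norm $\|\cdot\|_*$ is its dual.

*Singular pairs.* A leading singular pair of a matrix $M$ is a pair of unit vectors $(\mathbf a,\mathbf b)$ such that the atom $\mathbf a\mathbf b^\top$ maximizes $\langle M,\cdot\rangle$. Since $\mathbf a$ maximizes the inner product with $M\mathbf b$, we have $M\mathbf b=\|M\|_2\,\mathbf a$.

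*Balanced unfolding.* A tensor $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3\times n_4}$ defines the bilinear form
$$\varphi(X,Y):=\langle\mathcal A,X\otimes Y\rangle,\qquad X\in\mathbb R^{n_1\times n_2},\quad Y\in\mathbb R^{n_3\times n_4}.$$
The matrix of this form is the unfolding $A_{[1,2;3,4]}$. Let $\sigma$ be its largest singular value, and fold a leading singular pair into unit matrices $U,V$. Then
$$\|\mathcal A\|_2\le\sigma=\varphi(U,V),\qquad \varphi(\cdot,V)=\sigma\langle U,\cdot\rangle. \tag{1}$$
The inequality holds because $\sigma$ is the maximum of $\varphi$ over pairs of unit matrices, which include all pairs of atoms. The last identity is $M\mathbf b=\|M\|_2\,\mathbf a$ for the unfolding.

## III. Analysis of the Rank-One Tensor Updating Algorithm

Given observations $\mathcal B_\Omega$ and a radius $\beta>0$, the algorithm of [1] addresses
$$\min\ f(\mathcal X):=\tfrac12\|\mathcal X_\Omega-\mathcal B_\Omega\|_F^2\quad\text{s.t.}\quad\|\mathcal X\|_*\le\beta. \tag{2}$$
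Each iteration finds an atom with a large inner product with $\nabla f(\mathcal X)=\mathcal X_\Omega-\mathcal B_\Omega$, and then updates $\mathcal X$. We treat the two tasks in turn.

### A. Solving the Subproblem

In the notation above, the fourth-order subroutine of [1] reads as follows. Ties may be broken arbitrarily.

**Subroutine 1** [1]

1) Compute a leading singular pair of $A_{[1,2;3,4]}$ and fold it into $(U,V)$.
2) Compute an atom $P=\mathbf x_1\mathbf x_2^\top$ maximizing $\langle U,\cdot\rangle$.
3) Compute an atom $Q=\mathbf x_3\mathbf x_4^\top$ maximizing $\varphi(P,\cdot)$.
4) Return $P\otimes Q=\mathbf x_1\otimes\mathbf x_2\otimes\mathbf x_3\otimes\mathbf x_4$.

***Proposition 1*** ([1, Proposition 1]): Put $p=\min\{n_1,n_2\}$ and $q=\min\{n_3,n_4\}$. Every output of Subroutine 1 satisfies
$$\langle\mathcal A,\mathbf x_1\otimes\mathbf x_2\otimes\mathbf x_3\otimes\mathbf x_4\rangle\ge\|\mathcal A\|_2/\sqrt{pq}.$$

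*Proof:* Cutting a unit $m\times n$ matrix into its rows, or its columns if these are fewer, writes it as $X=\sum_{i=1}^r t_iE_i$. Here $r=\min\{m,n\}$, the $E_i$ are atoms, $t_i\ge0$ and $\sum_i t_i^2=1$. If $E$ maximizes a linear function $\ell$ over atoms, then $\ell(E)\ge0$ because $-E$ is an atom too. Cauchy–Schwarz therefore gives the *exchange inequality*
$$\ell(X)\le\Big(\sum_i t_i\Big)\ell(E)\le\sqrt r\,\ell(E). \tag{3}$$

Among atoms, $P$ maximizes $\varphi(\cdot,V)$ by (1), and $Q$ maximizes $\varphi(P,\cdot)$ by definition. Exchange $U$ for $P$, and then $V$ for $Q$:
$$\|\mathcal A\|_2\le\varphi(U,V)\le\sqrt p\,\varphi(P,V)\le\sqrt{pq}\,\varphi(P,Q). \tag{4}$$
∎

Step 1) need not be exact. Suppose, as in [4], that it only returns unit matrices with $\varphi(\cdot,V)=\theta\sigma\langle U,\cdot\rangle$ for some $0<\theta\le1$. Both exchanges remain valid, and they give the ratio $\theta/\sqrt{pq}$.

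The same argument applies to the recursive subroutine of [1], for which that letter states no ratio. This extension is not needed for Theorem 1.

**Subroutine 2** [1] (input $\mathcal A$ of order $2^d$)

1) If $d=1$, return an atom maximizing $\langle\mathcal A,\cdot\rangle$.
2) Otherwise define $\varphi$ by splitting the modes into their first and second halves. Fold a leading singular pair of this unfolding into $(\mathcal U,\mathcal V)$.
3) Let $\mathcal P$ be the output on $\mathcal U$.
4) Let $\mathcal Q$ be the output on the tensor $\mathcal Y$ defined by $\langle\mathcal Y,\cdot\rangle=\varphi(\mathcal P,\cdot)$.
5) Return $\mathcal P\otimes\mathcal Q$.

For $d=2$ this is Subroutine 1.

***Proposition 2:*** Let $\mathcal A$ have order $2^d$, $d\ge1$, and $\nu$ entries in total. Let $v$ be its inner product with an output of Subroutine 2. Then
$$\|\mathcal A\|_2\le\nu^{(d-1)/4}\,v,\qquad\|\mathcal A\|_F\le\nu^{d/4}\,v.$$

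*Proof:* For $d=1$ we have $v=\|\mathcal A\|_2$. Maximizing (3) over $X$, with $\ell=\langle\mathcal A,\cdot\rangle$, gives $\|\mathcal A\|_F\le\sqrt r\,v\le\nu^{1/4}v$.

For $d\ge2$, let $\mathcal U$ and $\mathcal V$ have $\nu_1$ and $\nu_2$ entries, and put $c_i=\nu_i^{(d-1)/4}$. By induction,
$$1\le c_1\langle\mathcal U,\mathcal P\rangle,\qquad \varphi(\mathcal P,\mathcal V)\le\|\mathcal Y\|_F\le c_2\,\varphi(\mathcal P,\mathcal Q).$$
The relations (1) hold for this unfolding for the same reasons as before, so
$$\|\mathcal A\|_2\le\sigma\le c_1\varphi(\mathcal P,\mathcal V)\le c_1c_2\,\varphi(\mathcal P,\mathcal Q)=\nu^{(d-1)/4}v.$$
The case $d=1$, applied to the unfolding, gives $\|\mathcal A\|_F\le\nu^{1/4}\sigma$ and hence the second bound. ∎

### B. Updating the Iterate

Let $\mathcal W^{(k)}$ be the atom returned for $\nabla f(\mathcal X^{(k)})$, after modes of size one have been inserted if needed to reach order $2^d$. The algorithm of [1] sets $\mathcal D^{(k)}=-\beta\mathcal W^{(k)}-\mathcal X^{(k)}$ and
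$$\mathcal X^{(k+1)}=\mathcal X^{(k)}+\alpha^{(k)}\mathcal D^{(k)},\qquad
\alpha^{(k)}=\min\left\{1,\frac{|\langle\nabla f(\mathcal X^{(k)}),\mathcal D^{(k)}\rangle|}{\|\mathcal D^{(k)}_\Omega\|_F^2}\right\}. \tag{5}$$
We call $\mathcal D^{(k)}$ a descent direction if $\langle\nabla f(\mathcal X^{(k)}),\mathcal D^{(k)}\rangle<0$. The gradient vanishes off $\Omega$, so in that case $\mathcal D^{(k)}_\Omega\ne0$ and (5) is well defined.

***Theorem 1*** ([1, Theorem 1]): Whenever $\mathcal D^{(k)}$ is a descent direction, the update (5) satisfies
$$f(\mathcal X^{(k+1)})\le f(\mathcal X^{(k)})-\tfrac12\,|\langle\nabla f(\mathcal X^{(k)}),\mathcal D^{(k)}\rangle|\,\alpha^{(k)}.$$

*Proof:* Drop the index on $\alpha$ and $\mathcal D$. Let $\mathcal R=\nabla f(\mathcal X^{(k)})$ and $\mathcal R^+=\mathcal R+\alpha\mathcal D_\Omega$ be the old and new residuals. By (5), $\alpha\|\mathcal D_\Omega\|_F^2\le-\langle\mathcal R,\mathcal D\rangle$, that is, $\langle\mathcal R^+,\mathcal D_\Omega\rangle\le0$. Hence
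$$2f(\mathcal X^{(k+1)})=\langle\mathcal R^+,\mathcal R^+\rangle\le\langle\mathcal R^+,\mathcal R\rangle=2f(\mathcal X^{(k)})-\alpha\,|\langle\mathcal R,\mathcal D\rangle|. \tag{6}$$
∎

*Remark 1:* The variant in [1, Remark 1] takes $\mathcal X^{(k+1)}$ to minimize $f$ on the span of $\mathcal X^{(k)}$ and $\mathcal W^{(k)}$, without the norm constraint. For this variant, Proposition 2 and the usual matching pursuit argument [4], [10] give linear decay of $f$. Put $v=\langle\mathcal R,\mathcal W^{(k)}\rangle$ and compare with the point $\mathcal X^{(k)}-v\mathcal W^{(k)}$:
$$2f(\mathcal X^{(k+1)})\le\|\mathcal R-v\mathcal W^{(k)}\|_F^2=\|\mathcal R\|_F^2-v^2\le(1-\nu^{-d/2})\,2f(\mathcal X^{(k)}).$$
The convergence proof of [1] for this variant is in a supplement that we have not seen, so we make no comparison with it.

## IV. Comparison and an Example

*The approximation ratio.* The proof in [1] introduces two contracted matrices and passes through ten equalities and inequalities in two displays. It moves from a spectral norm to a Frobenius norm, dualizes that norm, switches from one contracted matrix to the other, and compares norms again. The proof in [4] takes the same route. Both quote the inequality $\|M\|_F\le\sqrt r\,\|M\|_2$, of which (3) is the dual form.

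Given (3) and the facts (1), which those proofs also use, our proof is the single line (4). The saving comes from seeing Steps 2) and 3) as the same operation: each maximizes $\varphi$ over atoms in one argument while the other is fixed. No contracted matrix or norm of one appears.

*The decrease.* The proof of [5, Lemma 1.5] bounds $f$ along the step by a quadratic, bounds the quadratic term using the stepsize, and absorbs it into the linear term. Applied to $f$ as a function of the observed entries, it yields Theorem 1. In (6) there is one inequality and no quadratic bound to establish, and the factor $\frac12$ is simply the one in the definition of $f$. Our argument uses the least squares form of (2), whereas the lemma in [5] covers all smooth objectives.

*Sharpness.* The constant in Proposition 1 cannot be improved when $p,q\ge2$. We adapt the tensor $I\otimes I$ of [7, Remark 4.9]. Take
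$$U=\frac1{\sqrt p}\sum_{i=1}^p\mathbf e_i\mathbf e_i^\top,\qquad V=\frac1{\sqrt q}\sum_{j=1}^q\mathbf e_j\mathbf e_j^\top,\qquad
\mathcal A=U\otimes V+(\mathbf e_1\mathbf e_2^\top)\otimes(\mathbf e_1\mathbf e_2^\top).$$
The two summands form a singular value decomposition of the unfolding, so $\sigma=1$. The second summand is an atom whose inner product with $\mathcal A$ is $1$, so $\|\mathcal A\|_2=1$. Subroutine 1 may choose $(U,V)$ and then $P=\mathbf e_1\mathbf e_1^\top$. In that case $\varphi(P,\cdot)=\langle V,\cdot\rangle/\sqrt p$, and the output value is exactly $1/\sqrt{pq}$.

## V. Conclusion

Both numbered guarantees of [1] have short elementary proofs at full strength. The fourth-order ratio is the cost of two exchanges of a unit matrix for an atom. The decrease along a descent direction holds because the step does not pass the minimum on its line.
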